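\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Single-Identity Proof of the Deviation-Induced Orthogonality Bound and Its Consequences for Dynamic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deviation-induced Orthogonality Bound (DOB) theorem is the basis of the framework of Bulusu and Sillanp\"a\"a for dynamic nonlinear systems. It consists of two inner product inequalities, originally proved by two separate computations. We observe that they are the same inequality and prove it by one difference of squares. The proof covers real and complex spaces, needs no side conditions, and also gives the converse and the equality case.

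We further reduce the proof of their mean-squared Lipschitz dominance theorem to a ratio of variances. Their variance domination and learning complexity claims fail as universal statements. For each of these two, we give an exact counterexample and prove a version with an explicit additional hypothesis.
\end{abstract}

\begin{IEEEkeywords}
Dynamic nonlinear systems, Inner product bounds, Power dominance, Residual learning, Variance bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{onlinear} systems with memory, such as power amplifiers, are often modeled in two stages. A memoryless map is fitted first, and a learning algorithm is then trained on what remains \cite{pawr}. Analyzing this procedure requires a comparison between the original distortion and the remainder.

Bulusu and Sillanp\"a\"a \cite{source} base that comparison on the DOB theorem \cite[Thm.~A.1]{source}, which we treat as their main theorem. For vectors with $\|A\|\ge\|B\|$, it gives lower bounds on the real inner products of $R=A-B$ with $B$ and with $A$. They obtain the first bound by expanding $\|B+R\|^2$. For the second, they start again, add and subtract $\|B\|^2$, and reassemble $\|R\|^2$. Their later paper on estimation uses the second computation to prove a strict, real-valued form of the second bound \cite[Thm.~2.1]{power}. We know of no other treatment of the theorem as such, although its geometry is classical: the points closer to $B$ than to $A$ form a half-space \cite[Exercise~2.7]{boyd}.

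The two bounds have opposite signs and are stated under different hypotheses. This leads to the following question:
\begin{center}
\emph{Are two arguments really needed?}
\end{center}
One is enough. It uses the textbook difference of squares, familiar from the proof that the diagonals of a rhombus are perpendicular \cite[Ch.~6]{axler}. We claim no novelty for that identity. The simplification lies in noticing that both bounds are restatements of its sign.

The results are as follows:
\begin{itemize}
\item \textbf{One Proof for Both Bounds:} \textbf{Theorem~\ref{thm:dob}} is the DOB theorem at full strength, derived in one display from the inner product axioms.
\item \textbf{Lipschitz Dominance Without Auxiliary Theorems:} \textbf{Theorem~\ref{thm:lip}} recovers \cite[Thm.~V.1]{source} at full strength by evaluating the constants being compared.
\item \textbf{Scope of the Remaining Claims:} \textbf{Theorems~\ref{thm:var} and~\ref{thm:cost}} are corrected versions of \cite[Thms.~IV.1 and~V.2]{source}. They assume more than the originals, and counterexamples show that some additional assumption is necessary.
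\end{itemize}

\textbf{Section~\ref{sec:setup}} fixes the notation. \textbf{Section~\ref{sec:dob}} proves the DOB theorem and applies it to decomposed systems. \textbf{Section~\ref{sec:learn}} treats Lipschitz dominance and learning cost. \textbf{Section~\ref{sec:examples}} contains the counterexamples. No proof below relies on a result of \cite{source}.

\section{Decomposition Model and Notation}\label{sec:setup}
We follow the notation of \cite{source}. The input $X$, the output $Y$, and the static part $G$ are real, square-integrable random variables, with $G$ a function of the current input. The total distortion, dynamic residual, and static residual are
\begin{align*}
d\triangleq Y-X,\quad h\triangleq Y-G,\quad r\triangleq G-X=d-h.
\end{align*}
The static and dynamic indicators are
\begin{align*}
\theta\triangleq\E[G^2]-\E[X^2],\qquad \alpha\triangleq\E[hG]-\E[dX].
\end{align*}
For a random vector $U$, we write $\Var(U)\triangleq\E\|U-\E U\|^2$.

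\section{The DOB Theorem and Its Consequences for System Behavior}\label{sec:dob}
\subsection{Both Bounds from One Identity}

\begin{theorem}[Deviation-induced Orthogonality Bound]\label{thm:dob}
Let $A,B$ be elements of a real or complex inner product space, and let $R\triangleq A-B$. Assume \textbf{power dominance}, that is, $\|A\|^2\ge\|B\|^2$. Then:
\begin{enumerate}
\item[(i)] $\Re\ip{B}{R}\ge-\frac12\|R\|^2$,
\item[(ii)] $\Re\ip{A}{R}\ge+\frac12\|R\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dob}]
We have $2B+R=2A-R=A+B$. Take inner products with $R$ and then real parts:
\begin{equation}\label{eq:key}
\boxed{
\begin{aligned}
2\Re\ip{B}{R}+\|R\|^2&=2\Re\ip{A}{R}-\|R\|^2\\
&=\Re\ip{A+B}{A-B}\\
&=\|A\|^2-\|B\|^2.
\end{aligned}}
\end{equation}
The cross terms cancel because $\Re\ip{A}{B}=\Re\ip{B}{A}$. The last expression is nonnegative, which gives (i) and (ii).
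\end{proof}

\begin{remark}
The statement in \cite{source} also assumes that the inner products are defined and the norms are finite, which is automatic in an inner product space. It asserts (ii) only when $A\ne0$, $A\ne B$, and $\|A\|^2\ne\Re\ip{A}{B}$. Theorem~\ref{thm:dob} omits these restrictions and therefore contains the original statement.
\end{remark}

\subsection{Converse, Sharpness, and Comparison}
Identity \eqref{eq:key} holds for all $A$ and $B$. Hence (i), (ii), and power dominance are \emph{equivalent}, and so are their strict versions. Equality holds in either bound exactly when $\|A\|=\|B\|$. Taking $B=-A\ne0$ gives equality with $R\neq0$, so neither constant can be improved.

The earlier proofs are already short, so the saving is necessarily small in absolute terms. The proof in \cite{source} expands one squared norm for each bound and inserts a canceling pair of terms for the second. The proof in \cite{power} uses the same insertion and treats only (ii). The proof above expands one product, inserts nothing, and yields both bounds together. It also explains their opposite signs: the midpoint of $A$ and $B$ is both $B+\frac12R$ and $A-\frac12R$.

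\subsection{Behavior Indicators and Variance Domination}

\begin{corollary}[Indicators as a Power Gap]\label{cor:gap}
In the setting of Section~\ref{sec:setup},
\begin{align}
\theta+2\alpha=\E[d^2]-\E[h^2]&=\E[r^2]+2\E[hr],\label{eq:power}\\
\Var(d)-\Var(h)&=\Var(r)+2\Cov(h,r).\label{eq:var}
\end{align}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Since $Y=G+h=X+d$,
\begin{align*}
\theta+2\alpha&=\E[G^2+2hG]-\E[X^2+2dX]\\
&=\E[Y^2-h^2]-\E[Y^2-d^2].
\end{align*}
This is the first equality. The other two are \eqref{eq:key} in $L^2$, applied to $(d,h)$ and to $(d-\E d,\,h-\E h)$.
\end{proof}

Equation \eqref{eq:power} includes the diagnostic identity \cite[Thm.~III.4]{source}. However, neither equation determines a sign. The proof of $\Var(h)<\Var(d)$ in \cite[Thm.~IV.1]{source} applies the DOB theorem to $(d,h)$, which presupposes that $d$ dominates $h$. Section~\ref{sec:passive} shows that this can fail. The classical orthogonality principle \cite{kay} supplies the sign when $G$ is a least-squares fit.

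\begin{theorem}[Variance Domination for a Least-Squares Static Part]\label{thm:var}
Let $V\subset L^2$ be a linear space of functions of the current input. Assume:
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Affine Terms:} $V$ contains $1$ and $X$.
\item[\textbf{(A2)}] \textbf{Best Fit:} $G$ minimizes $\E[(Y-v)^2]$ over $v\in V$.
\end{enumerate}
Then
\begin{align*}
\boxed{\Var(d)=\Var(h)+\Var(r).}
\end{align*}
In particular, $\Var(h)<\Var(d)$ unless $r$ is almost surely constant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For $v\in V$, the quadratic $t\mapsto\E[(h-tv)^2]$ is minimal at $t=0$, so $\E[hv]=0$. Taking $v=1$ and $v=r$ gives $\Cov(h,r)=0$. Now apply \eqref{eq:var}.
\end{proof}

\section{Target Variance, Lipschitz Dominance, and Learning Cost}\label{sec:learn}
\subsection{From Variance Dominance to Lipschitz Dominance}
Let $x$ be a random variable or vector with $\sigma^2\triangleq\Var(x)\in(0,\infty)$, and let $x_1,x_2$ be independent copies of $x$.

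\begin{definition}[Mean-Squared Lipschitz Constant \cite{source}]
For square-integrable $f(x)$, define $L_f\ge0$ by
\begin{align}\label{eq:L}
L_f^2\triangleq\frac{\E\|f(x_1)-f(x_2)\|^2}{\E\|x_1-x_2\|^2}.
\end{align}
\end{definition}

\begin{remark}
In \cite{source}, this ratio is preceded by $\sup_{x_1\ne x_2}$. The supremum has no effect, since both variables have been integrated out. Conditioning on $x_1\ne x_2$ would also leave the ratio unchanged, since both integrands vanish when $x_1=x_2$.
\end{remark}

\begin{theorem}[Mean-Squared Lipschitz Dominance]\label{thm:lip}
Every square-integrable $f(x)$ satisfies
\begin{align}\label{eq:ratio}
\boxed{L_f^2=\Var\bigl(f(x)\bigr)/\sigma^2.}
\end{align}
Hence, for square-integrable $d(x)$ and $h(x)$, we have $L_d>L_h$ if and only if $\Var(d(x))>\Var(h(x))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
If $U_1,U_2$ are independent copies of $U$, their difference has mean zero, so $\E\|U_1-U_2\|^2=\Var(U_1-U_2)=2\Var(U)$. Apply this to the numerator and the denominator of \eqref{eq:L}.
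\end{proof}

\begin{remark}
This standard variance identity also appears partway through the proof in \cite{source}. Applying it to the denominator as well removes the need for the decomposition $d=r+h$, the DOB theorem, and the continuity criterion \cite[Thm.~C.1]{source}.
\end{remark}

\subsection{From Lipschitz Dominance to Learning Cost}
According to \cite[Thm.~V.2]{source}, a target with smaller $L_f$ is ``generally'' cheaper to learn. That qualifier is not defined, and Section~\ref{sec:wave} shows that it cannot mean every pair of targets. By \eqref{eq:ratio}, $L_f$ measures only amplitude. A valid comparison results when the \emph{shape}
\begin{align*}
s_f\triangleq\frac{f-\E[f(x)]}{\sigma L_f}
\end{align*}
of a real-valued target with $L_f>0$ is held fixed.

\begin{theorem}[Cost Monotonicity at Fixed Shape]\label{thm:cost}
Let $C(f,\lambda)\in[0,\infty]$ be a cost of approximating $f$ with mean-squared error at most $\lambda>0$. Assume:
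\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Monotonicity:} $C(f,\lambda)$ is nonincreasing in $\lambda$.
\item[\textbf{(A2)}] \textbf{Independence of Units:} $C(af+b,a^2\lambda)=C(f,\lambda)$ for all $a>0$ and $b\in\mathbb{R}$.
\end{enumerate}
Then
\begin{align*}
\boxed{C(f,\lambda)=C\bigl(s_f,\ \lambda/(\sigma^2L_f^2)\bigr).}
\end{align*}
The cost is therefore nondecreasing in $L_f$ for each shape. The same holds for its supremum over a fixed family of shapes, and for its average, when defined, under a fixed distribution of shapes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Apply (A2) to $f=\sigma L_f\,s_f+\E[f(x)]$, and then use (A1). Suprema and averages preserve non-strict inequalities.
\end{proof}

The minimal size of a network with an affine output layer satisfies both assumptions, because $a$ and $b$ can be absorbed into that layer.

For training costs, consider any procedure that standardizes its labels by their sample mean and standard deviation, trains on the result, and undoes the standardization at the output. If all labels coincide, let it return their common value. In exact arithmetic, replacing $f$ by $af+b$ leaves the training run unchanged and multiplies all squared errors by $a^2$. Thus the least numbers of iterations, samples, and operations needed for expected test error at most $\lambda$ satisfy (A1) and (A2). At fixed shape, the generalization gap is proportional to $L_f^2$.

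\section{Exact Examples and Limits of Validity}\label{sec:examples}
\subsection{A Passive System Without Variance Domination}\label{sec:passive}
For inputs in $[-1,1]$, consider the causal system
\begin{align*}
Y_n=\underbrace{\tfrac12X_n^3}_{G}+\underbrace{\tfrac12X_{n-1}}_{h}.
\end{align*}
It has one sample of memory. Since $Y_n^2\le\frac12(X_n^2+X_{n-1}^2)$, its cumulative output energy from rest never exceeds its cumulative input energy.

Let the input be stationary and uniform on $[-1,1]$. At each step, independently of the past, it keeps its value with probability $6/7$ and is otherwise drawn afresh. Then $r=\frac12X_n^3-X_n$, all signals have mean zero, and
\begin{align*}
\E[r^2]&=\tfrac1{28}-\tfrac15+\tfrac13=\tfrac{71}{420},\\
2\E[hr]&=\tfrac67\,\E\bigl[\tfrac12X_n^4-X_n^2\bigr]
=\tfrac67\bigl(\tfrac1{10}-\tfrac13\bigr)=-\tfrac{84}{420}.
\end{align*}
By Corollary~\ref{cor:gap},
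\begin{align*}
\theta+2\alpha=\Var(d)-\Var(h)=-\tfrac{13}{420}<0.
\end{align*}
Causality, passivity, and finite memory therefore imply neither variance domination nor $\theta+2\alpha>0$.

\subsection{A Smaller Constant with a Larger Network}\label{sec:wave}
This example adapts Telgarsky's method of counting the affine pieces of a network against a triangle wave \cite{telgarsky}. Let $x$ be uniform on $[0,1]$, let $N$ be a positive integer, and set
\begin{align*}
f_1(x)=2x,\qquad f_2(x)=\bigl|2(Nx-\lfloor Nx\rfloor)-1\bigr|.
\end{align*}
The variable $f_2(x)$ is uniform on $[0,1]$, so \eqref{eq:ratio} gives $L_{f_1}=2>1=L_{f_2}$.

Consider networks with one hidden layer of $K$ rectified linear units and an affine output. One unit represents $f_1$ exactly. Any such network has at most $K$ breakpoints, so it is affine on at least $N-K$ of the intervals $(j/N,(j+1)/N)$, $0\le j<N$.

On each of these intervals, $f_2-\frac12$ has mean zero and is even about the midpoint. It is therefore orthogonal to all affine functions. The best affine approximation to $f_2$ there is thus the constant $\frac12$, with conditional mean-squared error $\frac1{12}$. The total error is at least $(1-K/N)/12$, and reaching $\lambda=1/24$ requires $K\ge N/2$.

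Since $N$ is arbitrary, the target with the smaller constant can need arbitrarily more parameters. This contradicts the pairwise comparison in Part~1 of the proof of \cite[Thm.~V.2]{source}.

\section{Conclusion}
Both parts of the DOB theorem say that $\Re\ip{A+B}{A-B}\ge0$, so one difference of squares proves the theorem and its converse. Mean-squared Lipschitz dominance follows from the formula $L_f^2=\Var(f(x))/\Var(x)$. Both results are recovered at full strength. Variance domination and reduced learning cost require further hypotheses. A least-squares static part suffices for the first, and a comparison at fixed shape gives a non-strict form of the second.

\end{document}
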